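# Superlinear Convergence of Sequential Convex Programming under Coercivity, Uniformly in the Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** We study optimization in Hilbert space with a nonlinear equality constraint and a closed convex constraint set. We assume Lipschitz second derivatives and a KKT point at which the Hessian of the augmented Lagrangian is coercive. No constraint qualification, strong regularity or error bound is required. A path-following variant of sequential convex programming (SCP) converges locally with primal error at most $C^NN^{-N/4}$ after $N$ convex subproblems. Neither $C$ nor the radius of convergence depends on the convex set or the dimension. The exponent $1/4$ is optimal among deterministic methods that access the set through strictly convex quadratic subproblems. The bound applies to control-affine optimal control problems with quadratic control cost and convex state constraints of any order. It holds uniformly on all fine Euler meshes if the costate is unique and the state constraint admits a strictly feasible path.

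## 1 Introduction and Problem Statement

Let $X$ and $Y$ be real Hilbert spaces. We are concerned with the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad x\in\Omega, \tag{P}$$

where $f:X\to\mathbf R$ and $g:X\to Y$ are smooth and $\Omega\subseteq X$ is nonempty, closed and convex.

An SCP method linearizes $g$ and passes $\Omega$ unchanged to a convex solver. For linear $f$ in finite dimension, Tran Dinh and Diehl [19] proved local linear convergence under Robinson's strong regularity [17] and a smallness condition on the Hessian of the Lagrangian. On a state-constrained spacecraft problem they observed three to six iterations, for meshes of 100 to 500 points. Their theorem does not explain this observation, because its constants depend on $\Omega$, and hence on the mesh, through the modulus of strong regularity.

This raises two questions. If the convex solver takes care of $\Omega$, must the convergence of the outer iteration depend on $\Omega$ at all? And what is the best rate that does not?

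Fast convergence at degenerate solutions is known for stabilized sequential quadratic programming (SQP) [7, 9, 21]. Hang and Sarabi [10] recently obtained it for piecewise linear-quadratic composite problems without a constraint qualification. These results allow weaker second-order conditions than ours. However, like those on regularized proximal Newton methods [13], they rest on an error bound for the optimality conditions. The region of fast convergence depends on the constant in that bound, and for a general convex set such a bound may fail.

In optimal control, the mesh-independence principle [1] was extended to control constraints under strong regularity in [6]. Alt and Malanowski [2] proved local convergence of the Lagrange–Newton method for first-order state constraints under linear independence conditions. Hermant [11] studied stability for second-order constraints. From order three on, contact points can accumulate [16]. Other approaches regularize the state constraint [12] or analyze accumulation points of SCP [3]. We know of no earlier superlinear rate that allows state constraints of arbitrary order together with control constraints.

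**1.1. Contribution.** We answer both questions under the smoothness and coercivity assumptions (A1)–(A3) of Section 2.

- Theorem 1 gives local R-superlinear convergence of the primal iterates, with constants independent of $\Omega$, $X$ and $Y$.
- Theorem 2 gives a matching lower bound for deterministic methods based on strictly convex quadratic subproblems. In this model the worst-case number of subproblems for accuracy $\tau$ is $(4+o(1))\ln(1/\tau)/\ln\ln(1/\tau)$.
- Theorem 3 gives function-space convergence and asymptotic mesh independence for control-affine problems with quadratic control cost. With a unique costate and a strictly feasible path, the bound holds for all iterations on all fine meshes.

Several ingredients are borrowed. Our subproblem is a primal–dual Newton step for the quadratic penalty function (see [8]), or equivalently a stabilized SQP step with a frozen multiplier center. The path it follows is a Tikhonov regularization path [4]. Following a path in local norms comes from interior point theory [15]. The final use of the arithmetic–geometric mean inequality is familiar from quasi-Newton analysis [18]. The lower bound uses a resisting oracle with hidden directions [14, 20].

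The main new observation is that, in a suitable norm, the quadratic convergence region of the Newton step has a radius independent of both $\Omega$ and the penalty parameter.

**1.2. Problem Statement.** Write $z=(x,\lambda)$, $L(z):=f(x)+\langle\lambda,g(x)\rangle$, $H(z):=\nabla^2_{xx}L(z)$ and $K:=\Omega\times Y$. Fix an initial multiplier $\lambda^0$. For $\varepsilon\in[0,1]$ define

$$F_\varepsilon(z):=\begin{pmatrix}\nabla_xL(x,\lambda)\\ \varepsilon(\lambda-\lambda^0)-g(x)\end{pmatrix},$$

and consider the generalized equation

$$0\in F_\varepsilon(z)+N_K(z), \tag{1}$$

where $N_K$ is the normal cone mapping of $K$. For $\varepsilon=0$, its solutions are the KKT points of (P). For $\varepsilon>0$ we use the norm

$$\|z\|_\varepsilon:=\big(\|x\|^2/\varepsilon+\|\lambda\|^2\big)^{1/2}.$$

With $\|z\|:=\|z\|_1$, we have $\|z\|\le\|z\|_\varepsilon$ and $\|z\|_{\theta\varepsilon}\le\theta^{-1/2}\|z\|_\varepsilon$ for $\theta\in(0,1]$.

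**1.3. Path-Following SCP Framework.** Given $z=(x,\lambda)$ and $\varepsilon>0$, let $\hat g(\xi):=g(x)+g'(x)(\xi-x)$. The subproblem is

$$\min_{\xi\in\Omega}\ \langle\nabla f(x),\xi-x\rangle+\tfrac12\langle H(z)(\xi-x),\xi-x\rangle+\langle\lambda^0,\hat g(\xi)\rangle+\tfrac1{2\varepsilon}\|\hat g(\xi)\|^2. \tag{2}$$

We denote its solution by $x_+$ and set $\lambda_+:=\lambda^0+\hat g(x_+)/\varepsilon$ and $z_+:=(x_+,\lambda_+)$.

The *path-following SCP algorithm* uses the constant $M$ of Section 2 and a bound $\Delta>0$ on the initial error. Put $\kappa:=2M$ and $\eta:=\kappa\Delta$.

1. Choose $z^0=(x^0,\lambda^0)$. Set $\varepsilon_0:=1$, $b_0:=\sqrt{2\eta}$ and $k:=0$.
2. Set $\theta_k:=\eta/\sqrt{k+1}+16b_k^2$. Solve (2) with $z=z^k$ and $\varepsilon=\theta_k\varepsilon_k$, and compute $\sigma_k:=\kappa\|z_+-z^k\|_\varepsilon$.
3. If $\sigma_k\le1/8$, *accept* the step: $(z^{k+1},\varepsilon_{k+1}):=(z_+,\varepsilon)$. Otherwise *reject* it: $(z^{k+1},\varepsilon_{k+1}):=(z^k,\varepsilon_k)$.
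4. Set $b_{k+1}:=\min\{\sigma_k,1/8\}$, increase $k$ by one and return to Step 2.

Each iteration, accepted or not, solves exactly one subproblem.

**Lemma 1.** *If $H(z)\succeq I$, then (2) has a unique solution, and*

$$0\in F_\varepsilon(z)+F_\varepsilon'(z)(z_+-z)+N_K(z_+). \tag{3}$$

*Proof.* The objective of (2) is continuous and strongly convex. The first row of (3) is its optimality condition, and the second row is the definition of $\lambda_+$. □

## 2 Local convergence of the path-following SCP method

We assume the following for some $M\ge1$.

**(A1)** Problem (P) has a KKT point $z^*=(x^*,\lambda^*)$. Let
$$\mathcal N:=\{z:\ \|x-x^*\|\le1/M,\ \|\lambda-\lambda^*\|\le1/M\}.$$

**(A2)** The maps $f$ and $g$ are twice continuously differentiable, and for $(x,\lambda),(x',\lambda)\in\mathcal N$,
$$\|g''(x)\|\le M,\qquad \|H(x,\lambda)-H(x',\lambda)\|\le M\|x-x'\|.$$

**(A3)** $H(z)\succeq I$ for all $z\in\mathcal N$.

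*Remark 1.* i) Assumption (A3) is a normalized form of coercivity. Suppose that $f''$ and $g''$ are locally Lipschitz and that
$$H(z^*)+\rho\, g'(x^*)^*g'(x^*)\succeq2\alpha I$$
for some $\rho\ge0$ and $\alpha>0$. Replace $(f,g)$ by $\big((f+\frac\rho2\|g\|^2)/\alpha,\ g/\alpha\big)$. The KKT points do not change, and (A2), (A3) hold for large $M$.

Such $\rho$ and $\alpha$ exist whenever $g'(x^*)$ has closed range and $H(z^*)$ is coercive on its null space. Indeed, the component of a vector $d$ orthogonal to the null space is then $O(\|g'(x^*)d\|)$.

ii) The set $\Omega$ does not appear in (A2) or (A3), and the solution may be degenerate. For example, $f(x)=g(x)=x^2$ on $\Omega=\mathbf R$ satisfies the assumptions with $z^*=0$ and $M=2$. Here every $\lambda$ is a multiplier, and any method that imposes the linearized constraint only halves the error.

iii) Assumption (A3) makes no use of active constraints or of the curvature of $\Omega$, so it does not follow from the hypotheses of [19]. When optimality depends on that curvature, insisting on convex subproblems can destroy superlinear convergence [5].

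The off-diagonal blocks of $F_\varepsilon'(z)$ cancel in its quadratic form. Hence, for $z,z'\in\mathcal N$, $\zeta=(\zeta_x,\zeta_\lambda)$ and $\varepsilon\in[0,1]$,

$$\begin{aligned}\langle F'_\varepsilon(z)\zeta,\zeta\rangle&\ge\|\zeta_x\|^2+\varepsilon\|\zeta_\lambda\|^2,\\ \langle F_\varepsilon(z)-F_\varepsilon(z'),z-z'\rangle&\ge\|x-x'\|^2+\varepsilon\|\lambda-\lambda'\|^2.\end{aligned} \tag{4}$$

The next lemma bounds the motion of the solution of (1) by the increase of a bounded monotone function.

**Lemma 2.** *Suppose that (A1)–(A3) hold and $\|\lambda^0-\lambda^*\|\le\Delta<1/M$. For each $\varepsilon\in(0,1]$, equation (1) has a unique solution $z(\varepsilon)$ in $\mathcal N$. With $m(\varepsilon):=\|\lambda(\varepsilon)-\lambda^0\|^2$, it satisfies*

$$\|z(\varepsilon)-z^*\|_\varepsilon\le\Delta,\qquad m(\varepsilon)\le\Delta^2, \tag{5}$$

$$\|z(\varepsilon')-z(\varepsilon)\|_\varepsilon^2\le m(\varepsilon')-m(\varepsilon)\qquad\text{for }0<\varepsilon'<\varepsilon\le1. \tag{6}$$

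*Proof.* The map $F_\varepsilon$ is Lipschitz and strongly monotone on $\mathcal N$. So its variational inequality over $\mathcal N\cap K$ has a unique solution $z$.

Test this inequality with $z^*$. By (4) and the KKT conditions, $\langle F_0(z),z-z^*\rangle\ge\|x-x^*\|^2$. Therefore
$$\|x-x^*\|^2+\varepsilon\langle\lambda-\lambda^0,\lambda-\lambda^*\rangle\le0,$$
which is equivalent to

$$\tfrac2\varepsilon\|x-x^*\|^2+\|\lambda-\lambda^*\|^2+\|\lambda-\lambda^0\|^2\le\|\lambda^0-\lambda^*\|^2. \tag{7}$$

This proves (5). In particular, $z$ is interior to $\mathcal N$ and so solves (1).

Now let $z'=z(\varepsilon')$, $\mu=\lambda-\lambda^0$ and $\mu'=\lambda'-\lambda^0$. Monotonicity of $N_K$ and (4) for $F_0$ give

$$\|x-x'\|^2\le-\langle\varepsilon\mu-\varepsilon'\mu',\mu-\mu'\rangle=\tfrac{\varepsilon-\varepsilon'}2\big(\|\mu'\|^2-\|\mu\|^2\big)-\tfrac{\varepsilon+\varepsilon'}2\|\mu-\mu'\|^2.$$

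Hence $m(\varepsilon')\ge m(\varepsilon)$, and
$$\|x-x'\|^2+\tfrac\varepsilon2\|\mu-\mu'\|^2\le\tfrac\varepsilon2\big(m(\varepsilon')-m(\varepsilon)\big).$$
This implies (6). □

**Lemma 3.** *Under the assumptions of Lemma 2, let $z\in\mathcal N$ and $\varepsilon\in(0,1]$. Then*

$$\|z_+-z(\varepsilon)\|_\varepsilon\le\kappa\|z-z(\varepsilon)\|_\varepsilon^2. \tag{8}$$

*If also $z_+\in\mathcal N$, then*

$$\|z_+-z(\varepsilon)\|_\varepsilon\le\kappa\|z_+-z\|_\varepsilon^2. \tag{9}$$

*Proof.* For $z'\in\mathcal N$ define
$$R(z'):=F_\varepsilon(z')-F_\varepsilon(z)-F'_\varepsilon(z)(z'-z),$$
and put $s:=x'-x$ and $w:=\|z'-z\|_\varepsilon$. By (A2), the two components of $R(z')$ satisfy

$$\|R_x\|\le\tfrac M2\|s\|^2+M\|s\|\,\|\lambda'-\lambda\|\le M\sqrt\varepsilon\,w^2,\qquad \|R_\lambda\|\le\tfrac M2\|s\|^2\le\tfrac M2\varepsilon w^2.$$

Consequently, for every $\zeta$,

$$\langle R(z'),\zeta\rangle\le\kappa\varepsilon\|z'-z\|_\varepsilon^2\,\|\zeta\|_\varepsilon. \tag{10}$$

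Take $\zeta:=z_+-z(\varepsilon)$. From (1), (3) and monotonicity of $N_K$,
$$\langle F_\varepsilon(z)+F'_\varepsilon(z)(z_+-z)-F_\varepsilon(z(\varepsilon)),\zeta\rangle\le0.$$
This can be rewritten as
$$\langle F'_\varepsilon(z)\zeta,\zeta\rangle\le\langle R(z(\varepsilon)),\zeta\rangle,$$
and, when $z_+\in\mathcal N$, also as
$$\langle F_\varepsilon(z_+)-F_\varepsilon(z(\varepsilon)),\zeta\rangle\le\langle R(z_+),\zeta\rangle.$$
By (4), both left-hand sides are at least $\varepsilon\|\zeta\|_\varepsilon^2$. Now (10) gives (8) and (9). □

We can now prove the convergence theorem.

**Theorem 1.** *[Uniform Superlinear Convergence] Suppose that (A1)–(A3) hold and $\|z^0-z^*\|\le\Delta\le1/(256M)$. Then the path-following SCP algorithm is well defined, and for every $N\ge1$,*

$$\|x^N-x^*\|\le\frac{\sqrt{\varepsilon_N}}{64M}\le e_N:=\frac1{64M}\min\left\{2^{-(N-1)/4},\ \left(\frac{C\sqrt{M\Delta}}{N^{1/4}}\right)^{N}\right\}, \tag{11}$$

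*where $C$ is an absolute constant.*

*Proof.* Since $\eta\le1/128$, we have $b_k\le1/8$ and $\theta_k\le1/2$ for all $k$.

*Step 1: The iterates stay near the path.* We show by induction that

$$U_k:=\kappa\|z^k-z(\varepsilon_k)\|_{\varepsilon_k}\le b_k^2. \tag{12}$$

For $k=0$, (5) gives $U_0\le2\kappa\Delta=b_0^2$. If (12) holds at $k$, then (5) yields

$$\|z^k-z^*\|_{\varepsilon_k}\le\frac1{64\kappa}+\Delta\le\frac1{64M}. \tag{13}$$

Thus $z^k\in\mathcal N$, and the subproblem is solvable by Lemma 1.

An accepted point lies within $1/(8\kappa)$ of $z^k$, hence in $\mathcal N$. Then (9) gives $U_{k+1}\le\sigma_k^2=b_{k+1}^2$. After a rejection, $U_{k+1}=U_k\le1/64=b_{k+1}^2$. This proves (12), and (13) gives the first inequality in (11).

*Step 2: A recursion for $b_k$.* Define
$$D_k:=\kappa\big(m(\theta_k\varepsilon_k)-m(\varepsilon_k)\big)^{1/2},\qquad W_k:=\kappa\|z^k-z(\theta_k\varepsilon_k)\|_{\theta_k\varepsilon_k}.$$
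By (5), $D_k\le\eta$. By (6), (12) and $\sqrt{\theta_k}\ge4b_k$,
$$W_k\le\frac{U_k+D_k}{\sqrt{\theta_k}}\le\frac{b_k}4+\frac{D_k}{\sqrt{\theta_k}}.$$

Estimate (8) gives $\sigma_k\le W_k+W_k^2$. Hence $b_{k+1}\le2W_k$ when $W_k\le1$, and the same inequality is trivial when $W_k>1$. Therefore

$$b_{k+1}\le\frac{b_k}2+\frac{2D_k}{\sqrt{\theta_k}}. \tag{14}$$

If step $k$ is rejected, then $b_{k+1}=1/8$, and (14) forces

$$D_k^2\ge\theta_k/1024. \tag{15}$$

In particular, $\theta_k\le1024\eta^2\le1/16$ at a rejected step. But $\theta_{k+1}\ge1/4$ after a rejection, so the next step is accepted. Each accepted step at least halves $\varepsilon_k$. Thus $\varepsilon_N\le2^{-(N-1)/2}$, which is the first bound in the minimum.

*Step 3: Rejections are rare.* Fix $N$ and put $\vartheta:=\eta/\sqrt N$. Then $\theta_k\ge\vartheta$ for $k<N$, and $\eta^2=N\vartheta^2$. Let $\mathcal A$ and $\mathcal R$ be the sets of accepted and rejected indices below $N$.

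The intervals $(\theta_k\varepsilon_k,\varepsilon_k)$ with $k\in\mathcal A$ are disjoint. Since $m$ is monotone and $0\le m\le\Delta^2$,

$$\sum_{k\in\mathcal A}D_k^2\le\eta^2. \tag{16}$$

Let $J:=\lceil\log_2(1/\vartheta)\rceil$, and list the rejected indices as $k_1<k_2<\cdots$. An accepted step separates any two of them, so
$$\varepsilon_{k_{i+J}}\le2^{-J}\varepsilon_{k_i}\le\theta_{k_i}\varepsilon_{k_i}.$$
The intervals of the rejected steps therefore split into at most $J$ families of disjoint intervals. Hence $\sum_{k\in\mathcal R}D_k^2\le J\eta^2$.

Since $\vartheta\le1/128$, we have $J\sqrt\vartheta\le1$. Together with (15) this gives

$$|\mathcal R|\le1024J\eta^2/\vartheta\le1024N\sqrt\vartheta. \tag{17}$$

*Step 4: The rate.* Sum (14) over $\mathcal A$, and use $b_{k+1}=1/8$ on $\mathcal R$. The Cauchy–Schwarz inequality and (16) give
$$\sum_{k<N}b_k\le2b_0+\frac4{\sqrt\vartheta}\sum_{k\in\mathcal A}D_k+\frac{|\mathcal R|}4\le7N\sqrt\vartheta+\frac{|\mathcal R|}4,$$
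where we used $2b_0\le3\sqrt\eta\le3N\sqrt\vartheta$.

The ratio $\sqrt{\varepsilon_{k+1}/\varepsilon_k}$ equals $1$ on $\mathcal R$. On $\mathcal A$ it is at most $\sqrt\eta\,(k+1)^{-1/4}+4b_k$. By (17),
$$\sum_{k<N}\sqrt{\varepsilon_{k+1}/\varepsilon_k}\le\tfrac43N\sqrt\vartheta+28N\sqrt\vartheta+2|\mathcal R|\le2100N\sqrt\vartheta.$$
The arithmetic–geometric mean inequality now yields $\sqrt{\varepsilon_N}\le(2100\sqrt\vartheta)^N$. Since $\sqrt\vartheta=\sqrt{2M\Delta}\,N^{-1/4}$, this proves (11) with $C=3000$. □

*Remark 2.* The first inequality in (11) is a computable stopping test. We have not tried to optimize $C$.

## 3 Optimality of the rate

On a fixed strongly regular problem, SQP eventually converges quadratically. We now show that no such rate can hold uniformly in $\Omega$.

A *subproblem method* is a deterministic algorithm that knows $f$, $g$ and $z^0$, but learns about $\Omega$ only through queries. A query consists of an affine subspace $S\subseteq X$ and a quadratic function $q$ that is strictly convex on $S$. The reply is the minimizer of $q$ over $S\cap\Omega$, with some multiplier for the constraint $x\in S$, or a report that $S\cap\Omega$ is empty. After $N$ queries the method outputs an arbitrary point $\hat x$.

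This class contains our algorithm. It also contains full-step SCP, SQP and stabilized SQP with $\Omega$ retained, whenever their subproblems are strictly convex quadratic. It excludes methods that inspect a description of $\Omega$.

**Theorem 2.** *[Lower Bound] Let $N\ge1$ and $0<\Delta\le1$. There are quadratic maps $f$ and $g$ on a space of dimension $O(N^3)$ with the following property. For every subproblem method started at $z^0=0$, there are a polyhedron $\Omega$ and valid replies such that (A1)–(A3) hold with $M=2$, $\|z^0-z^*\|\le\Delta$, and*

$$\|\hat x-x^*\|\ge\Delta\left(\frac{\sqrt{\Delta/14}}{(N+1)^{1/4}}\right)^{N+1}. \tag{18}$$

*Here $x^*$ is the unique global minimizer of (P).*

*Proof. Step 1: The problems.* Put
$$n:=N+1,\qquad d:=7N+2,\qquad \theta^2:=\frac{\Delta}{14\sqrt n},\qquad r_j:=\Delta\theta^j.$$
The variable $x$ consists of blocks $(v_j,v_j',Z_j)\in\mathbf R^d\times\mathbf R^d\times\mathbf R^{d\times d}$ for $j=1,\dots,n$. Matrices carry the Frobenius norm. Define
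$$f(x):=\|x\|^2,\qquad g_j(x):=r_{j-1}Z_j-v_j(v_j')^T.$$

Let $e_j(a)$, $e_j'(a)$ and $E_j(A)$ denote the vectors whose only nonzero entry is $v_j=a$, $v_j'=a$ or $Z_j=A$, respectively. Given unit vectors $a_j,a_j'\in\mathbf R^d$, set $A_j:=a_j(a_j')^T$ and
$$p_j:=e_j(a_j)-E_{j-1}(A_{j-1}),\qquad p_j':=e_j'(a_j')-E_{j-1}(A_{j-1}),$$
where the terms with $E_0$ are zero. Let $\Omega_i$ be the polyhedron
$$\langle p_1,x\rangle\ge r_1,\quad\langle p_1',x\rangle\ge r_1,\qquad\langle p_j,x\rangle\ge0,\quad\langle p_j',x\rangle\ge0\quad(2\le j\le i),$$
and let $\Omega:=\Omega_n$.

Define $x^*$ by $v_j=r_ja_j$, $v_j'=r_ja_j'$ and $Z_j=r_{j+1}A_j$. Then $g(x^*)=0$, and all inequalities are active. Put $\lambda_j^*:=-\ell_jA_j$, where
$$\ell_n:=2\theta^2,\qquad \ell_j:=\theta^2(6+2\ell_{j+1})\quad(j<n).$$
Direct differentiation gives
$$\nabla_xL(z^*)=\sum_{j=1}^n(2+\ell_j)\,r_j\,(p_j+p_j').$$
The coefficients are positive, so $z^*$ is a KKT point.

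Since $\theta^2\le1/14$, backward induction gives $\ell_j\le7\theta^2$. Hence $\|\lambda^*\|\le7\theta^2\sqrt n=\Delta/2$. Also
$$\|x^*\|^2\le\frac{3\Delta^2\theta^2}{1-\theta^2}\le\frac{\Delta^2}4,$$
so $\|z^*\|\le\Delta$.

The derivative $g''$ is constant with $\|g''\|\le1$. Thus $H(z)\succeq(2-\|\lambda\|)I$, and (A2), (A3) hold with $M=2$. Moreover, $L(\cdot,\lambda^*)$ is strongly convex, so $x^*$ is the unique global minimizer.

*Step 2: The replies.* We choose $a_i$ and $a_i'$ after seeing query $i$, and we answer this query using $\Omega_i$. Call the reply $x^i$. For a report of infeasibility, put $x^i:=0$ in the orthogonality conditions below.

The minimizer of $q-\langle p,\cdot\rangle$ over $S$ is an affine function $y+Pp$ of $p$, where $y$ and $P$ depend only on the query. By the KKT conditions for polyhedral constraints, a feasible reply satisfies

$$x^i\in y+\operatorname{span}\{Pp_j,\ Pp_j':\ j\le i\}. \tag{19}$$

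Make the choices in the following order.

1. Take a two-dimensional subspace $V\subset\mathbf R^d$ with $e_i(V)\perp x^1,\dots,x^{i-1}$.
2. Let $T$ be the span of $x^1,\dots,x^{i-1}$, $y$, $PE_{i-1}(A_{i-1})$, $Pe_i(V)$, and all $Pp_j,Pp_j'$ with $j<i$. Then $\dim T\le3i+1$.
3. Take a unit vector $a_i'$ such that $e_i'(a_i')\perp x^1,\dots,x^{i-1}$ and $E_i(a(a_i')^T)\perp T$ for all $a\in V$. This imposes at most $7i+1<d$ homogeneous linear conditions.
4. Take a unit vector $a_i\in V$ with $E_i(a_i(a_i')^T)\perp Pe_i'(a_i')$. This is a single linear condition on $V$.

By (19), these choices give

$$e_i(a_i),\ e_i'(a_i')\perp x^l\quad(l<i),\qquad E_i(A_i)\perp x^l\quad(l\le i). \tag{20}$$

After the output $\hat x$ is announced, choose $a_n$ and $a_n'$ so that $e_n(a_n)$ and $e_n'(a_n')$ are orthogonal to $x^1,\dots,x^N$ and $\hat x$.

*Step 3: Consistency.* For $j>i$, these orthogonality relations give $\langle p_j,x^i\rangle=\langle p_j',x^i\rangle=0$. So every feasible reply $x^i$ lies in $\Omega$. Since $\Omega\subseteq\Omega_i$, it remains the minimizer over $S\cap\Omega$, with the same multiplier. Reports of infeasibility also remain correct.

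Thus all replies are valid for $\Omega$, and
$$\|\hat x-x^*\|\ge|\langle e_n(a_n),\hat x-x^*\rangle|=r_n.$$
This is (18). □

**Corollary 1.** *Fix $0<\Delta\le1/512$. Consider all finite-dimensional problems that satisfy (A1)–(A3) with $M=2$ and $\|z^0-z^*\|\le\Delta$. The least number of queries with which a subproblem method can guarantee $\|\hat x-x^*\|\le\tau$ on this class is*
$$(4+o(1))\,\frac{\ln(1/\tau)}{\ln\ln(1/\tau)}\qquad(\tau\to0).$$

*Proof.* The logarithms of the bounds (11) and (18) both equal $-\frac14N\ln N+O(N)$. □

## 4 Application to Optimal Control

We apply Theorem 1 to the problem

$$\begin{aligned}\min\ \ &\ell_T(y(T))+\int_0^T\big(\ell(y)+\tfrac12|u|^2\big)\,dt\\ \text{s.t. }\ &\dot y=\phi(y)+B(y)u,\quad y(0)=0,\\ &u(t)\in U,\quad\psi(t,y(t))\le0,\quad y(T)\in S_T.\end{aligned} \tag{OC}$$

The functions $\ell,\ell_T,\phi,B$ are of class $C^3$, and $U$ and $S_T$ are closed convex sets. The function $\psi$ is continuous and is convex in $y$. Several state constraints can be combined by taking their maximum. After a translation of the state, both spacecraft problems in [19] have this form.

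Let $X:=\{y\in H^1:y(0)=0\}\times L^2$, with $\|x\|^2:=\|\dot y\|_{L^2}^2+\|u\|_{L^2}^2$, and let $Y:=L^2$. Take $f$ to be the cost and $g(x):=\dot y-\phi(y)-B(y)u$. The set $\Omega$ is defined by the last line of (OC). The multiplier $\lambda$ is the costate.

For the Euler scheme with nodes $t_i=ih$, let $X_h\subset X$ consist of piecewise linear states and piecewise constant controls. Let $Y_h\subset Y$ consist of piecewise constant functions. Put $(\pi_hy)(t):=y(t_i)$ on $[t_i,t_{i+1})$. We obtain $f_h$ and $g_h$ by replacing $y$ with $\pi_hy$ inside $\ell$, $\phi$ and $B$. The set $\Omega_h\subset X_h$ imposes the same constraints as $\Omega$, with $\psi\le0$ required only at the nodes.

**(A4)** Problem (OC) has a KKT point $z^*$, and $H(z^*)$ is coercive on the null space of $g'(x^*)$.

This is the usual coercivity condition along the linearized dynamics. It imposes nothing on the order of the state constraint or on its contact set, and control and state constraints may be active simultaneously.

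**Theorem 3.** *[Mesh Independence] Suppose that (A4) holds. There are constants $\rho,\alpha,M$, independent of $h$, with the following property. Normalize the problems as in Remark 1, put $\Delta:=1/(256M)$, and start the algorithm within $\Delta/2$ of $z^*$. Let $e_N$ be as in (11).*

*i) In function space, $\|x^N-x^*\|\le e_N$ for all $N$.*

*ii) For each $N$ there is $h_N>0$ such that the discrete iterates satisfy $\|x_h^N-x^*\|\le e_N$ for all $h\le h_N$. The discrete problems need not be feasible.*

*iii) Suppose also that $\lambda^*$ is the only multiplier of $x^*$, and that some $\bar y\in H^1$ satisfies $\bar y(0)=0$, $\bar y(T)\in S_T$ and $\psi(t,\bar y(t))<0$ on $[0,T]$. Then there is $h_0>0$ such that, for $h\le h_0$, the discrete problems have KKT points $z_h^*$. These converge to $z^*$ as $h\to0$, and*
$$\|x_h^N-x_h^*\|\le e_N\qquad\text{for all }N\ge1\text{ and all }h\le h_0.$$

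The path $\bar y$ is not required to satisfy the dynamics.

*Proof. Step 1: Uniform constants.* The map $(y,u)\mapsto\phi(y)+B(y)u$ from $L^\infty\times L^2$ to $L^2$ has a second derivative that is Lipschitz on bounded sets. The same holds for the cost. Moreover,
$$\|y\|_\infty\le\sqrt T\,\|\dot y\|_{L^2},\qquad\|\pi_hy-y\|_\infty\le\sqrt h\,\|\dot y\|_{L^2}.$$
Regard $f_h$ and $g_h$ as maps on all of $X$. They converge to $f$ and $g$, together with two derivatives, uniformly on bounded sets. Their second derivatives have uniform Lipschitz constants on such sets.

The operator $g'(x^*)$ is onto, since the linearized differential equation is solvable for every right-hand side. By Remark 1, we can choose $\rho,\alpha,M$ so that the normalized continuous and discrete maps satisfy the inequalities in (A2) and (A3) with $\mathcal N$ enlarged to radius $2/M$, for all small $h$. Restriction to $X_h\times Y_h$ preserves these inequalities. Theorem 1 now gives i).

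*Step 2: Consistency.* Let $\Pi_h$ denote orthogonal projection onto the discrete spaces. It interpolates states at the nodes and averages controls and multipliers over the cells. Hence $\Pi_h\Omega\subseteq\Omega_h$, and $\Pi_hz\to z$ for every $z$.

Weak convergence of states in $H^1$ implies uniform convergence. So every weak limit of points $x_h\in\Omega_h$, as $h\to0$, belongs to $\Omega$. The KKT conditions then give

$$\liminf_{h\to0}\ \inf\{\langle\nabla_xL(z^*),x-x^*\rangle:\ x\in\Omega_h,\ \|x-x^*\|\le1/M\}\ge0. \tag{21}$$

For $\varepsilon\in[0,1]$, let $\hat z$ solve the variational inequality for the discrete version of $F_\varepsilon$ over $\mathcal N\cap(\Omega_h\times Y_h)$. A solution exists for small $h$, because this set is compact and convex and contains $\Pi_hz^*$.

Test the inequality with $\Pi_hz^*$. Using Step 1, (4) and (21), we obtain

$$\|\hat x-x^*\|^2+\varepsilon\langle\hat\lambda-\lambda^0,\hat\lambda-\lambda^*\rangle\le\omega(h), \tag{22}$$

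where $\omega(h)\to0$ uniformly in $\varepsilon$ and in the starting point.

*Step 3: Proof of ii).* The first $N$ iterations use only parameters $\varepsilon\ge\vartheta^N$, where $\vartheta=\eta/\sqrt N$. Take $h$ so small that $\omega(h)\le\vartheta^N\Delta^2/4$.

For $\varepsilon\in[\vartheta^N,1]$, inequality (22) gives (7) with right-hand side $\Delta^2/4+\Delta^2/2$. So on this range the discrete path is interior to $\mathcal N$, solves the discrete equation (1), and satisfies (5) with the continuous point $z^*$.

The proofs of (6), Lemma 3 and Theorem 1 use the KKT property of $z^*$ only through these facts. They therefore apply to the first $N$ discrete iterations.

*Step 4: Proof of iii).* Let $z_h=(x_h,\lambda_h)$ be the point $\hat z$ for $\varepsilon=0$, and write $x_h=(y_h,u_h)$. By (22), $x_h\to x^*$. So the ball constraint on $x_h$ is inactive for small $h$.

Return to the unnormalized maps and put $p_h:=\lambda_h+\rho g_h(x_h)$. Then $p_h-\lambda_h\to0$, and the discrete Lagrangian $L_h$ satisfies

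$$\langle\nabla_xL_h(x_h,p_h),x-x_h\rangle\ge0\qquad\text{for all }x\in\Omega_h. \tag{23}$$

Choose $\delta>0$ such that $\psi(t,\bar y(t)+v)\le0$ for all $t$ and all $|v|\le\delta$. Let $\chi$ be piecewise linear on the mesh, with $\chi(0)=\chi(T)=0$ and $\|\chi\|_\infty\le\delta$. Then $(\Pi_h\bar y+\chi,u_h)\in\Omega_h$.

Since $p_h$ and $u_h$ are bounded in $L^2$,
$$\langle\nabla_xL_h(x_h,p_h),(\chi,0)\rangle=\int_0^Tp_h\cdot\dot\chi\,dt+O(\delta).$$
Thus (23) gives $\int_0^Tp_h\cdot\dot\chi\,dt\ge-C'$, with $C'$ independent of $h$ and $\chi$.

Sum by parts, and choose $\chi(t_i)$ of length $\delta$ in the direction of the jump of $p_h$ at $t_i$. This shows that the total variation of $p_h$ is at most $C'/\delta$. By Helly's selection theorem, the family $\{p_h\}$ is relatively compact in $L^2$.

Let $p$ be any limit point as $h\to0$. Insert $\Pi_hx$ with $x\in\Omega$ into (23) and pass to the limit. This shows that $p$ is a multiplier of $x^*$, so $p=\lambda^*$. Hence $\lambda_h\to\lambda^*$.

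The ball constraint on $\lambda_h$ is therefore also inactive for small $h$. Since $g_h(x_h)\in Y_h$, it follows that $g_h(x_h)=0$. So $z_h^*:=z_h$ is a discrete KKT point.

For small $h$ we have $\|z_h^*-z^*\|\le\Delta/2$. By Step 1, Theorem 1 applies at $z_h^*$ with the same $M$ and $\Delta$. □

*Remark 3.* The proof uses the affine dependence on $u$ to obtain Lipschitz second derivatives in $L^2$. Dynamics that are nonlinear in the control, which [2, 6] allow, are not covered. The lower bound of Section 3 concerns the general class (P), and we do not claim it for (OC). We report no numerical experiments.
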